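# Communities and Parametric Minimum Cut Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cut clustering joins an artificial sink to all $n$ nodes of an undirected graph by edges of weight $\alpha$ and reads communities off a minimum cut tree. In this paper, we ask what that tree can do as $\alpha$ varies. We show that it changes at most $\lfloor n^2/4\rfloor$ times, and that a graph has at most $n+\lfloor n^2/4\rfloor$ communities over all sources and all $\alpha$. Both bounds are attained for every odd $n$. Among the sequences of trees whose subtrees only grow, we characterize those that occur as unique minimum cut trees. If the sink weights are arbitrary non-decreasing functions of $\alpha$, we show that fewer than $n^2$ cuts suffice for all the trees. Finally, under the Strong Exponential Time Hypothesis, finding for every node the size of its largest community with at most $k$ nodes takes $n^{2-o(1)}$ time, even in sparse graphs.

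## 1 Introduction

In the clustering method of Flake, Tarjan and Tsioutsiouliklis [10], a community is determined by a source $s$ and a weight $\alpha$. Two classical theorems describe what happens when one of these is fixed. For fixed $\alpha$, the communities of all sources fit into one min-cut tree [12]. For fixed $s$, the communities for all $\alpha$ form a chain [11]. In either case there are at most $n$ of them, and they can be stored in linear space.

The *maximal* communities remain this simple when both choices vary, since they form a hierarchy with at most $n$ levels [10, 13]. But these are only the top level of the min-cut tree, and a user who wants the community of a particular node needs the lower levels too. Their dependence on $\alpha$ does not seem to have been studied.

In this paper, we follow the entire tree as $\alpha$ decreases. We bound the number of its changes by $\lfloor n^2/4\rfloor$, which is exact for odd $n$. We then ask which histories are possible. For histories in which no node loses a descendant, we find just two obstructions, and we realize every history that avoids them by a graph on the same nodes. Our construction also shows that the two classical theorems have no common generalization in linear space.

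Section 2 collects definitions and known facts. Section 3 reviews earlier work and proves the upper bounds. Section 4 gives the characterization and the matching lower bounds. Section 5 treats sparse graphs, and Section 6 lists what remains open.

## 2 Basic Definitions and Notation

### 2.1 Communities and Minimum Cut Trees

Let $G(V,E)$ be an undirected graph with nonnegative weights and $n\ge 2$ nodes. For $\alpha>0$, the *expanded graph* $G_\alpha$ has a sink $t$ joined to every node with weight $\alpha$. We name a cut of $G_\alpha$ by the side $S\subseteq V$ that avoids $t$. Its value is
$$f_\alpha(S)=c(S)+\alpha|S|,$$
where $c(S)$ is the weight of the edges of $G$ that leave $S$.

Let $S_\alpha(s;v)$ be the smallest minimizer of $f_\alpha$ among the sets that contain $s$ and not $v$. It is unique by submodularity. The *community* of $s$ in $G_\alpha$ is $S_\alpha(s)=S_\alpha(s;t)$.

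Trees on $V\cup\{t\}$ are rooted at $t$. We write $p(v)$ for the parent of $v$, and $T[v]$ for the *subtree* consisting of $v$ and its descendants. A tree is determined by the family of its $n$ subtrees $T[v]$, $v\in V$. It is a *min-cut tree* if each $T[v]$ is a minimum cut between $v$ and $p(v)$. Gomory and Hu [12] construct such a tree, and their construction can start from, and retain, any minimum cut between two nodes.

A min-cut tree is *minimal* if $T[v]=S_\alpha(v;p(v))$ for all $v$ (see [3]). To obtain one, add to every sink edge a weight so small that strict inequalities between cut values are preserved, and take a min-cut tree of the result.

The next lemma is standard [11, 13]. It holds, with the same proof, if each sink edge has its own nonnegative, non-decreasing weight function.

**Lemma 2.1** *Let $A=S_\alpha(u;v)$ and $B=S_{\alpha'}(u';v')$.*

*(a) If $v=v'$, $\alpha'\le\alpha$ and $u\in B$, then $A\subseteq B$.*

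*(b) If $u\notin B$ and $u'\notin A$, then $A\cap B=\emptyset$.*

**Proof.** (a) Since $f_{\alpha'}(A\cup B)\ge f_{\alpha'}(B)$, submodularity gives $f_{\alpha'}(A\cap B)\le f_{\alpha'}(A)$. Raising the sink weights preserves this inequality, so $A\cap B=A$ by minimality.

(b) Cuts satisfy $c(A-B)+c(B-A)\le c(A)+c(B)$. Hence $f_\alpha(A-B)+f_{\alpha'}(B-A)\le f_\alpha(A)+f_{\alpha'}(B)$. Both differences are feasible for their problems, so both are optimal, and $A-B=A$. ■

In particular, the community of a node grows as $\alpha$ decreases.

### 2.2 Cut Bases

We regard subsets of $V$ as vectors over $GF(2)$. The weight of a basis is the sum of $f_\alpha$ over its members. The subtrees of any tree form a basis. The following is due to de Pina [7]; see also [8].

**Lemma 2.2** *A minimum basis contains a minimum cut for every pair of nodes. A tree is a min-cut tree if and only if its subtrees form a minimum basis.*

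**Proof.** The indicator that a set separates $u$ from $v$ is linear. So if $X$ separates them, some member of the basis that occurs in the expansion of $X$ does too, and it can be exchanged for $X$. This proves the first claim. Since $T[v]$ is the only subtree separating $v$ from $p(v)$, it also proves the "if" part.

Conversely, take any basis and record which members separate the ends of which edges of $T$. This matrix is nonsingular, because a subset of $V$ is determined by the tree edges it cuts. A nonzero term of the determinant assigns to each edge its own member separating its ends. If $T$ is a min-cut tree, that member weighs at least as much as the subtree below the edge. ■

**Lemma 2.3** *For all $\alpha'$ slightly larger than $\alpha$, every community of $G_\alpha$ belongs to every minimum basis of $G_{\alpha'}$. If the $n$ communities of $G_\alpha$ are distinct, they are the subtrees of the only min-cut tree of $G_{\alpha'}$.*

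**Proof.** A small increase of $\alpha$ breaks ties in favor of smaller sets, so $S_\alpha(s)$ becomes the only minimum cut between $s$ and $t$. Now apply Lemma 2.2. ■

Let $W(\alpha)$ be the weight of a minimum basis. This function is concave and piecewise linear. A basis that is minimum inside a linear piece is minimum on all of that piece, and no basis is minimum on both sides of a breakpoint. We therefore say that the min-cut tree *changes* at the breakpoints of $W$ in $(0,\infty)$.

## 3 Counting Trees and Communities

### 3.1 Background and Related Work

Gallo *et al.* [11] showed that minimum cuts between a fixed source and sink are nested when the terminal capacities vary monotonically. Applied to each source, this gives at most $n(n-1)+1$ communities. Applied to each ordered pair, it gives $O(n^3)$ cuts for the min-cut trees.

Hamann *et al.* [13] compute all clusterings of the cut clustering algorithm. They also observe that communities are not organized in a single hierarchy, but they do not count the communities of the expanded graphs. Min-cut trees with varying capacities were studied by Elmaghraby [9] and by Barth *et al.* [2], who use $2^k$ trees when $k$ capacities vary independently. In $G_\alpha$, there are $n$ varying capacities. We know of no earlier quadratic upper bound, and no superlinear lower bound, on the number of changes.

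### 3.2 The Expanded Graph

**Theorem 3.1** *As $\alpha$ ranges over $(0,\infty)$, the min-cut tree of $G_\alpha$ changes at most $\lfloor n^2/4\rfloor$ times, and at most $n+\lfloor n^2/4\rfloor$ distinct sets occur as communities. For every odd $n\ge 3$, there is a connected graph with polynomially bounded integer weights that attains both bounds.*

As is usual in parametric optimization, we count slopes. The constant $1/4$ appears because the sink cannot be attached far from the middle of the tree.

**Lemma 3.2** *In a min-cut tree of $G_\alpha$, we have $|T[v]|\le n/2$ whenever $p(v)\ne t$. Consequently, every slope of $W$ is an integer between $n$ and $n+\lfloor n^2/4\rfloor$.*

**Proof.** The set $V-T[v]$ also separates $v$ from $p(v)$, and it has the same value of $c$. So it cannot be smaller than $T[v]$.

Each slope equals $\sum_v|T[v]|$ for some min-cut tree $T$. The children of $t$ contribute exactly $n$. The remaining nodes, at most $n-1$ in number, are partitioned by the subtrees at depth two. Such a subtree has $b\le h=\lfloor n/2\rfloor$ nodes, which together contribute at most $\binom{b+1}{2}$. By convexity, the total is at most
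$$\binom{h+1}{2}+\binom{n-h}{2}=\lfloor n^2/4\rfloor. \qquad\blacksquare$$

A single change may create several communities. The next lemma, based on the exchange argument of Brualdi [4], charges each of them to the slope.

**Lemma 3.3** *Let $\alpha^*$ be a breakpoint, with slope $\sigma$ on its right and $\sigma'$ on its left. For every basis $\mathcal B$ that is minimum on the right, there is a basis $\mathcal B'$ that is minimum on the left and has $|\mathcal B'-\mathcal B|\le\sigma'-\sigma$.*

**Proof.** Among the bases that are minimum on the left, choose $\mathcal B'$ to share as many sets with $\mathcal B$ as possible. Expand the members of $\mathcal B-\mathcal B'$ in $\mathcal B'$. Their coefficients on $\mathcal B'-\mathcal B$ form a nonsingular matrix. Hence there is a bijection $\pi:\mathcal B-\mathcal B'\to\mathcal B'-\mathcal B$ such that replacing any one $\pi(S)$ by $S$ in $\mathcal B'$ gives a basis.

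It follows that $f_\alpha(S)\ge f_\alpha(\pi(S))$ at $\alpha^*$ and just to its left. At $\alpha^*$ the two bases have equal weight, so all these inequalities are equalities there. Therefore $|S|\le|\pi(S)|$. Equal sizes would contradict the choice of $\mathcal B'$. Thus
$$\sigma'-\sigma=\sum_{S\in\mathcal B-\mathcal B'}\bigl(|\pi(S)|-|S|\bigr)\ge|\mathcal B'-\mathcal B|. \qquad\blacksquare$$

We are ready for the upper bounds of **Theorem 3.1**.

**Proof.** The slope changes by at least one at each breakpoint, so Lemma 3.2 bounds the number of changes. Next, choose a minimum basis for each linear piece, from right to left, using Lemma 3.3. Together these bases contain at most $n+\lfloor n^2/4\rfloor$ sets. By Lemma 2.3, they contain every community. The extremal graphs are given in Subsection 4.3. ■

### 3.3 Other Sink Weights

Counting slopes requires equal sink weights. The number of cuts, however, stays quadratic whenever the edges at one node of a graph vary monotonically.

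**Theorem 3.4** *Let each edge $(v,t)$ have its own nonnegative, non-decreasing weight function of $\alpha$, and let $T_\alpha$ be a minimal min-cut tree for each $\alpha$. Together, the trees $T_\alpha$ have fewer than $n^2$ distinct subtrees.*

The idea is that the subtrees directly below any fixed node form a hierarchy, just as the clusters directly below $t$ do.

**Proof.** Fix $v\in V\cup\{t\}$. Let $A=T_\alpha[u]$ and $B=T_{\alpha'}[u']$, where $\alpha'\le\alpha$, and where $u$ and $u'$ are children of $v$ in their respective trees. There are two cases.

If $u$ is a descendant of $v$ in $T_{\alpha'}$, it lies in the subtree of some child of $v$. By Lemma 2.1(a), that subtree contains $A$. So $A$ is contained in $B$ or disjoint from it.

Otherwise $v\neq t$, $u\notin T_{\alpha'}[v]$, and $v\notin A$. By Lemma 2.1(b), $A$ is disjoint from $T_{\alpha'}[v]$, and hence from $B$.

Thus the sets that ever occur directly below $v$ form a laminar family. It has at most $n-2$ members other than singletons if $v\in V$, and at most $n-1$ if $v=t$. The total is at most $n+n(n-2)+(n-1)=n^2-1$. ■

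## 4 Realizing Sequences of Trees

### 4.1 The Characterization

We return to equal sink weights. A sequence of trees $T_1,\dots,T_k$ on $V\cup\{t\}$ is *nested* if $T_i[s]\subseteq T_{i+1}[s]$ for all $s\in V$ and $i<k$.

**Theorem 4.1** *For trees $T_1,\dots,T_k$ on $V\cup\{t\}$, the following are equivalent.*

*(a) There are a graph $G$ on $V$ and values $\alpha_1>\dots>\alpha_k>0$ such that $T_i[s]$ is the community of $s$ in $G_{\alpha_i}$, for all $i$ and $s$.*

*(b) The sequence is nested, and there are a graph $G$ on $V$ and values $\alpha_1>\dots>\alpha_k>0$ such that $T_i$ is the only min-cut tree of $G_{\alpha_i}$, for all $i$.*

*(c) The sequence is nested, every $T_i[s]$ induces a connected subgraph of $T_k$, and $|T_k[s]|<n/2$ unless $s$ is a child of $t$ in $T_k$.*

*Moreover, $G$ can be chosen connected, with integer weights bounded by a polynomial in $n$ and $k$.*

Gomory and Hu [12] characterized the flow values of one graph by a triangle inequality. Theorem 4.1 plays a similar role for a history of cuts. Its main content is that (c) suffices, with no additional nodes. The necessity of connectedness is closely related to Lemmas 3 and 4 of [13].

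Note that nesting is a real restriction in (b). Take edges $(u,v)$ of weight 10, $(v,y)$ of weight 3, and $(u,z)$, $(u,z')$ of weight 1. At $\alpha=5$ we have $T[v]=\{u,v\}$. At $\alpha=1/2$ the only minimum cut between $u$ and $v$ is $\{v,y\}$, so $v$ has lost the descendant $u$.

### 4.2 The Construction

Let $F$ be a rooted forest on $V$. We write $x\prec s$ if $x$ is a proper descendant of $s$, and we let $n_x=|F[x]|$. We call $F$ *balanced* if $n_x<n/2$ for every non-root $x$. An *$s$-set* is a connected subset of $F$ whose highest node is $s$.

An array $\omega(s,x)$, defined for $x\prec s$, is *monotone* if $\omega(u,x)\le\omega(s,x)$ whenever $x\prec u\prec s$. A *step* is a pair $(s,x)$ for which this inequality is strict with $u$ a child of $s$.

The following lemma lets us prescribe, for every source separately, how much it gains from each of its descendants. The extra graph $H$ is needed only in Section 5.

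**Lemma 4.2** *Let $M$ be a positive integer, $F$ a balanced forest, and $\omega$ a monotone integer array with $|\omega|\le M$. Let $H$ be a graph on $V$ with nonnegative integer weights of total at most $M$. Put $\epsilon=1/(8n^3M)$. There is a connected graph $G$ on $V$ such that, for all $s$ and all $|\beta|\le M$, the minimum cuts between $s$ and $t$ in $G_{1+\epsilon\beta}$ are exactly the $s$-sets that minimize*
$$\Phi_{s,\beta}(S)=c_H(S)+\sum_{x\in S-\{s\}}\bigl(\beta-\omega(s,x)\bigr).$$
*The edges of $G$ are those of $H$, the steps, and a spanning tree. Its weights are multiples of $\epsilon/2$ and are $O(n)$.*

**Proof.** Let $\rho$ be the root of a largest tree of $F$, and call the other roots *minor*. Form a tree $F^*$ by making $\rho$ the parent of each minor root. We define a graph $G^0$ with weights $w$ and weighted degrees $d$.

Each step $(s,x)$ is an edge of weight $\epsilon(\omega(s,x)-\omega(u,x))/2$, where $u$ is the child of $s$ above $x$. Then, from the leaves upward, each edge $(x,p(x))$ of $F^*$ receives weight $\gamma_x$ plus the weight of all other edges at $x$. Here $\gamma_x=1-1/n$ for a minor root, and $\gamma_x=1+\epsilon\omega(p(x),x)$ otherwise. Thus $2w(x,p(x))-d(x)=\gamma_x$, and
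$$2\sum_{x\prec u\preceq s}w(u,x)-d(x)=1+\epsilon\omega(s,x)\qquad\text{for }x\prec s. \tag{1}$$
We set $G=G^0+\epsilon H$ and $\alpha=1+\epsilon\beta$.

First we study the cut function $f^0$ obtained by putting $\epsilon=0$. The graph is then $F^*$. The edge above $x$ has weight $n_x$, less $1/n$ if $x$ is a minor root. We have
$$f^0(S)=\sum_{x\in S}(1+d(x))-2\sum_{x,\,p(x)\in S}w(x,p(x)).$$
A node of $S$ whose parent is in $S$ contributes $1-\gamma_x$. This is $1/n$ for a minor root and zero otherwise. Any other node of $S$ contributes $\kappa_x=1+d(x)>0$. If $F$ has $\nu$ trees, then
$$\kappa_x=\begin{cases}2n_x & \text{if } x \text{ is not a root},\\ 2n_x-1/n & \text{if } x \text{ is a minor root},\\ n-(\nu-1)/n & \text{if } x=\rho.\end{cases}$$

Since $F$ is balanced and $\kappa_\rho>n-1$, the values $\kappa$ strictly increase upward along the edges of $F$. A minor root $x$ has $n_x\le n/2$, with equality only if $\nu=2$, so $\kappa_x\le\kappa_\rho$.

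Now let $s\in S$, and let $x$ be the highest node of the component of $S$ in $F^*$ that contains $s$. Then $f^0(S)\ge\kappa_x\ge\kappa_s$. The first inequality is tight exactly when $S$ is connected in $F$. In that case, the second is tight exactly when $x=s$. All values are multiples of $1/n$. So the $s$-sets have value $\kappa_s$, and all other sets containing $s$ have value at least $\kappa_s+1/n$.

Next we restore $\epsilon$. The steps have total weight at most $\epsilon nM$. The edge above $x$ weighs the sum, over $y\in F[x]$, of $\gamma_y$ and the weights of the steps at $y$. It therefore moves by at most $3\epsilon nM$. Including $H$ and the sink edges, we get
$$|f_\alpha(S)-f^0(S)|\le\epsilon M\bigl(3n(n-1)+2n+1\bigr)\le3\epsilon n^2M<\frac1{2n}.$$
Hence every minimum cut between $s$ and $t$ is still an $s$-set.

Finally, every edge of $G^0$ inside an $s$-set $S$ joins a node to one of its ancestors. If $x\in S$, then $S$ contains the whole path from $x$ to $s$. So (1) gives $f_\alpha(S)=\alpha+d(s)+\epsilon\,\Phi_{s,\beta}(S)$. ■

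It remains to choose $\omega$. It is not enough to let $\omega(s,x)$ be the value of $\beta$ at which $x$ should join $s$. That array need not be monotone, and eager descendants would pull $x$ in too early. The next lemma corrects both effects.

**Lemma 4.3** *Let $\tau(s,x)\in\{1,\dots,k\}$ be defined for $x\prec s$, and put $\tau(s,s)=\infty$. Suppose that*
$$\min\{\tau(s,u),\tau(u,x)\}\le\tau(s,x)\le\tau(s,u)\qquad\text{for }x\prec u\prec s. \tag{2}$$
*Then there is a monotone integer array $\omega$, with $|\omega|\le nk$, such that when $H$ has no edges, the smallest $s$-set minimizing $\Phi_{s,\beta}$ is $\{x\preceq s:\tau(s,x)>\beta\}$, for all $s$ and $\beta$.*

**Proof.** Define
$$\mu(s,x)=\max_{x\prec u\preceq s}\tau(u,x),\qquad \varphi_x(\beta)=\beta-\sum_{y\prec x}\max\{\tau(x,y)-\beta,0\},$$
and let $\omega(s,x)=\varphi_x(\mu(s,x))$. Since $\varphi_x$ is increasing, $\omega$ is monotone. The bound on $|\omega|$ is immediate.

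We need two properties of $\mu$. First, $\tau(s,x)=\min\{\tau(s,p(x)),\mu(s,x)\}$. The inequality "$\le$" follows from the right side of (2). For "$\ge$", let $u$ attain $\mu(s,x)$. If $u=s$ there is nothing to prove. Otherwise, use the left side of (2) together with $\tau(s,u)\ge\tau(s,p(x))$. Iterating along the path gives
$$\tau(s,x)=\min_{x\preceq y\prec s}\mu(s,y). \tag{3}$$
Second, since $\tau(u,y)\le\tau(u,x)$ for $y\prec x\prec u$, we have
$$\mu(x,y)\le\mu(s,y)\le\max\{\mu(x,y),\mu(s,x)\}\qquad\text{for }y\prec x\prec s. \tag{4}$$

For $x\prec s$, let $g_s(x,\beta)$ be the minimum of $\sum_{y\in R}(\beta-\omega(s,y))$ over all $x$-sets $R$. It is strictly increasing in $\beta$. We prove by induction on the height of $x$ that the lemma holds for the source $x$, and that $g_s(x,\mu(s,x))=0$ for every $s\succ x$.

Fix $s\succeq x$, and minimize $\sum_{y\in R-\{x\}}(\beta-\omega(s,y))$ over the $x$-sets $R$. The smallest optimal set includes a child $y$ of one of its members exactly when $g_s(y,\beta)<0$. By induction, this means $\mu(s,y)>\beta$.

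For $s=x$, equation (3) shows that this set is $\{y\preceq x:\tau(x,y)>\beta\}$, as required. The optimal value is continuous and piecewise linear in $\beta$. It vanishes for $\beta\ge k$, and its slope is the number of $y\prec x$ with $\tau(x,y)>\beta$. It therefore equals $\varphi_x(\beta)-\beta$.

Now let $s\succ x$ and $\beta=\mu(s,x)$. By (4), a node $y\prec x$ has $\mu(s,y)>\beta$ exactly when $\mu(x,y)>\beta$, and then the two numbers are equal. So the smallest optimal set, and the terms summed over it, are the same as for $s=x$. Hence
$$g_s(x,\beta)=\bigl(\beta-\omega(s,x)\bigr)+\bigl(\varphi_x(\beta)-\beta\bigr)=0. \qquad\blacksquare$$

We can now complete the proof of **Theorem 4.1**.

**Proof.** (a) implies (b). The sequence is nested by Lemma 2.1(a). Increase each $\alpha_i$ slightly and apply Lemma 2.3.

(b) implies (c). Each $T_i$ is minimal, since it is unique. Let $x\in T_i[s]$, and let $u$ lie strictly between $x$ and $s$ in $T_k$. Then $T_k[u]$ contains $x$ but not $s$, so Lemma 2.1(b) forces $u\in T_i[s]$. This proves connectedness.

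If $s$ is not a child of $t$ in $T_k$, Lemma 3.2 gives $|T_k[s]|\le n/2$. With equality, $V-T_k[s]$ would be another minimum cut between $s$ and $p(s)$. It is not a subtree of $T_k$, so it would lead to a second min-cut tree.

(c) implies (a). The forest $F=T_k-t$ is balanced. For $x\prec s$, let $\tau(s,x)$ be the number of indices $i$ with $x\in T_i[s]$. By nesting, $x\in T_i[s]$ exactly when $\tau(s,x)>k-i$. The left side of (2) holds because ancestry in each $T_i$ is transitive, and the right side holds by connectedness.

Apply Lemma 4.3, and then Lemma 4.2 with $M=nk$ and $H$ empty. The values $\alpha_i=1+\epsilon(k-i)$ satisfy (a). Multiplying all weights and all $\alpha_i$ by $2/\epsilon$ makes them polynomially bounded integers. ■

### 4.3 Consequences

Suppose that we choose an $s$-set $D(s)$ for every node $s$ of a forest, so that any two of these sets are nested or disjoint. They are then the subtrees of a tree on $V\cup\{t\}$: the parent of $x$ is the lowest $s\succ x$ with $x\in D(s)$, or $t$ if there is none.

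Defant and Sack [6] introduced such families, in another context, under the name *ornamentations*. Ordered by inclusion they form a lattice, which for a path is the Tamari lattice. Theorem 4.1 says that every chain in the ornamentation lattice of a balanced forest occurs as a history of min-cut trees.

One kind of chain is especially useful. Start with all $D(s)=\{s\}$, and visit the nodes with ancestors before descendants. On visiting $s$, enlarge $D(s)$ one node at a time, keeping it connected, until it equals $F[s]$. The sets remain nested or disjoint throughout, and there are $\sum_s(n_s-1)$ enlargements.

**Proof of Theorem 3.1, concluded.** Let $n=2h+1$, and let $F$ consist of a root with two paths of $h$ nodes below it. This forest is balanced, and $\sum_s(n_s-1)=h(h+1)=\lfloor n^2/4\rfloor$. Realize the chain just described by Theorem 4.1. Each enlargement gives a new community. By Lemma 2.3, it also gives a new unique min-cut tree. ■

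For a fixed source or a fixed $\alpha$, the communities can be recorded in $O(n\log n)$ bits. When both vary, nothing is asymptotically smaller in the worst case than the weight matrix of the graph.

**Corollary 4.4** *For graphs with polynomially bounded integer weights, a data structure that returns $S_\alpha(s)$ for any given $s$ and $\alpha$ needs $\Omega(n^2\log n)$ bits in the worst case.*

**Proof.** Let $q=\lfloor n/4\rfloor$. Let $F$ be a path of $q$ nodes with $q$ leaves attached to its lowest node, together with isolated nodes. In the chain above, each node of the path may collect the leaves in any order, and its communities reveal that order. So Theorem 4.1 gives $(q!)^q$ graphs, no two of which answer all queries alike. ■

## 5 Sparse Graphs

The graphs of Section 4 may be dense, so one might still hope to process all sources and all $\alpha$ in time almost linear in the number of edges. For polynomially bounded integer weights, a single min-cut tree can be computed that fast [1]. So can the largest community of one source with at most $k$ nodes, by binary search on $\alpha$ with the flow algorithm of [5]. Such a search for a community of a desired size is proposed in [10].

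**Theorem 5.1** *The following hold for graphs with $n$ nodes, $O(n)$ edges, and polynomially bounded integer weights.*

*(a) For infinitely many $n$, there is such a graph whose min-cut tree changes $\Omega(n^2/\log^2n)$ times.*

*(b) Assume the Strong Exponential Time Hypothesis (SETH), and let $\delta>0$. No $O(n^{2-\delta})$-time algorithm can find, given such a graph and an integer $k$, the size of the largest community with at most $k$ nodes for every source.*

**Proof.** See the appendix. ■

Under SETH, then, treating each source separately is optimal up to a factor $n^{o(1)}$, although the output has only $n$ numbers. Krauthgamer and Trabelsi [14] proved quadratic conditional bounds for flows between many pairs in *directed* graphs. Here the graph is undirected, and the difficulty comes from different sources needing different values of $\alpha$.

## 6 Conclusions

We have seen that the simple hierarchy of cut clustering sits on top of a much richer structure. The whole min-cut tree can change $\lfloor n^2/4\rfloor$ times, and no more. Its nested histories are constrained only by connectedness and balance.

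Some questions remain. For even $n\ge4$, a root with one leaf and two paths of $n/2-1$ nodes gives $n^2/4-n/2+1$ changes, and we have not closed the gap to $n^2/4$. Our upper bounds cover all histories, but our characterization does not cover those in which a node loses descendants. Finally, for sink weights that are arbitrary increasing linear functions, Theorem 3.4 bounds the number of cuts, but we do not know whether the number of changes is also $O(n^2)$.

## Appendix

We prove Theorem 5.1. The second part uses the following problem.

> PROBLEM: **ORTHOGONAL VECTORS**
> INSTANCE: Two lists of $q$ vectors in $\{0,1\}^d$, where $d=\lceil\log_2^2q\rceil$.
> QUESTION: Is some vector of the first list orthogonal to some vector of the second?

Under SETH, it has no $O(q^{2-\delta})$-time algorithm for any $\delta>0$ [15].

Both parts use one graph, in which a binary counter saves us from joining every source to every other node. Let $q=2^L$ and $d\ge0$. We are given vectors $a_0,\dots,a_{q-1}\in\{0,1\}^d$ and a set $Z$ of $q$ nodes. Each $z\in Z$ has a vector $b_z\in\{0,1\}^d$ and an integer $y_z$ between $1$ and $q$. Write $i_j$ for the $j$th binary digit of $i$, where $0\le j<L$, and put
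$$U=2q+2,\qquad \beta_i=2U\sum_j i_j6^j,\qquad k=2q(L+d+1).$$
Note that $\beta_{i+1}-\beta_i\ge2U$. We consider only values of $\beta$ within $q+1$ of some $\beta_i$.

The forest $F$ has a path $s_0\prec\dots\prec s_{q-1}$, with $\omega(s_i,s_l)=\beta_{q-1}+U$ for $l<i$. The children of $s_0$ are leaves, grouped into *blocks*. A block of size $m$ and value $\eta(i)$ consists of $m$ leaves, joined in $H$ by a path of edges of a large weight $K$. One of these leaves has $\omega(s_i,\cdot)=m\,\eta(i)$, and the others have $\omega=0$. The blocks are as follows.

| Block | Size | Value $\eta(i)$ |
|---|---|---|
| $C_j$, for $0\le j<L$ | $q$ | $2U\sum_{l>j}i_l6^l+(2i_j-1)U6^{j+1}$ |
| $g_r$, for $1\le r\le d$ | $1$ | $\beta_i+U(1-2a_i[r])$ |
| $z$, for $z\in Z$ | $1$ | $U\sum_j6^j-\sum_r b_z[r]+y_z$ |
| $Y$ | $k+1$ | $\beta_i$ |

In $H$, each $z$ is also joined to one node of every $C_j$ with weight $U6^j$, and to every $g_r$ having $b_z[r]=1$ with weight $1$. We take $K$ to be an integer just above $n(\max|\beta|+\max|\omega|)$.

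The tree has at most $k$ nodes outside $Y$. We add isolated nodes until $n=4k+2$, which makes $F$ balanced.

The array $\omega$ is monotone. This is clear except for $C_j$. When $i$ increases by one, let $l$ be the highest digit that changes. If $l\le j$, the value of $C_j$ does not decrease. If $l>j$, its first term grows by at least $2U6^{j+1}$, and its second term falls by that amount.

There are at most $q(L+d+1)$ steps, and $H$ has $O(n)$ edges. So Lemma 4.2 applies with $M$ polynomial in $n$. After scaling, it gives a graph with $O(n)$ edges and polynomially bounded integer weights, which can be built in near-linear time.

**Lemma A.1** *If $|\beta-\beta_i|\le q+1$, the community of $s_i$ at $\alpha=1+\epsilon\beta$ consists of:*

1. *the set $D_i$ formed by $s_0,\dots,s_i$, the blocks $C_j$ with $i_j=1$, and the nodes $g_r$ with $a_i[r]=0$;*
2. *the nodes $z\in Z$ with $\beta<\beta_i+y_z-2\langle a_i,b_z\rangle$;*
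3. *the block $Y$, if $\beta<\beta_i$.*

**Proof.** Consider a minimizer of $\Phi=\Phi_{s_i,\beta}$. It splits no block, since it would then have positive value, while $\Phi(\{s_i\})=0$. It contains $s_0,\dots,s_i$, since adding the next node of the path decreases $\Phi$. Whole blocks can therefore be added and removed freely. Adding one changes $\Phi$ by $m(\beta-\eta(i))$ plus the change in $c_H$.

For $C_j$, we have
$$\beta-\eta(i)=(\beta-\beta_i)+2U\sum_{l\le j}i_l6^l-(2i_j-1)U6^{j+1}.$$
The first two terms total at most $4U6^j$ in absolute value. So $|m(\beta-\eta(i))|\ge2qU6^j$, while $c_H$ changes by at most $qU6^j$. Hence $C_j$ is included exactly when $i_j=1$.

For $g_r$, we have $|\beta-\eta(i)|\ge q+1$, while $c_H$ changes by at most $q$. Hence $g_r$ is included exactly when $a_i[r]=0$.

With these blocks fixed, adding $z$ changes $\Phi$ by
$$\beta-\eta(i)+U\sum_j(1-2i_j)6^j+2\langle a_i,b_z\rangle-\sum_rb_z[r]\;=\;\beta-\beta_i-y_z+2\langle a_i,b_z\rangle.$$
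Adding $Y$ changes it by $(k+1)(\beta-\beta_i)$. These changes are independent of one another, and the smallest minimizer takes exactly the negative ones. ■

**Proof of Theorem 5.1.** (a) Take $d=0$, and let the $y_z$ be $1,\dots,q$. By Lemma A.1, some community changes at each of the $q^2$ distinct values $\beta=\beta_i+y_z$. Around these values the $n$ communities are distinct, because the community of $s$ is an $s$-set. By Lemma 2.3, the min-cut tree changes at each of them. Here $n=\Theta(q\log q)$.

(b) Given an instance of ORTHOGONAL VECTORS, repeat vectors until $q$ is a power of two. Use the two lists as the $a_i$ and the $b_z$, and set every $y_z=1$.

At $\beta=\beta_i$, the community of $s_i$ consists of $D_i$ and the nodes $z$ with $\langle a_i,b_z\rangle=0$. It has at most $k$ nodes. For slightly smaller $\beta$, the community contains $Y$ and has more than $k$ nodes. Since the communities of $s_i$ form a chain, the one at $\beta_i$ is the largest with at most $k$ nodes. Its size exceeds the known number $|D_i|$ exactly when $a_i$ is orthogonal to some $b_z$.

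As $n=O(q\log^2q)$, an $O(n^{2-\delta})$-time algorithm with $0<\delta<1$ would solve ORTHOGONAL VECTORS in time $O(q^{2-\delta/2})$, contradicting SETH. ■
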